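\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\RR}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cO}{\mathcal O}
\DeclareMathOperator{\conv}{co}
\DeclareMathOperator{\rank}{rank}
\newcommand{\demo}{\hfill$\triangleleft$}

\title{On Relaxed In-Block Controllability of Affine Systems:\\ Necessary and Sufficient Conditions on Convex Bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an affine system with $n$ states and $m$ independent inputs, and two nested polytopes formed by soft and hard safety constraints. The system is relaxed in-block controllable (RIBC) if any two interior states of the inner polytope can be joined inside the outer one by uniformly bounded inputs. Helwa and Caines gave necessary conditions for RIBC in terms of two auxiliary convex sets, and proved them sufficient for special auxiliary sets, such as simplicial polytopes. We close this gap. The conditions become necessary and sufficient, for arbitrary convex bodies, once the inputs that solve them are required to be bounded. Without this amendment, they characterize RIBC of a controllable system on all nested polytopes if and only if $m\ge n-1$. They do so on all nested polytopes with disjoint boundaries if and only if $\rank[B\ \ AB]=n$. In every case they guarantee that states at distance at least $\delta$ from the inner boundary can be joined by inputs of size $o(1/\delta)$, and no smaller power of $1/\delta$ is valid in all dimensions.
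\end{abstract}

\section{Introduction}

Kalman's rank condition says that any state of a linear system can be steered to any other, but it does not say where the trajectory goes or how large the input is. Both matter when a plant operates under safety constraints. They also matter in the hierarchical control of hybrid systems, where a block of states is treated as one discrete state because the system can move freely within it \citep{CW98}.

In-block controllability (IBC) expresses this requirement: the interior states of a polytope must be mutually accessible through its interior with uniformly bounded inputs. \citet{HC14} characterized IBC of affine systems on simplicial polytopes. \citet{HS16} extended the characterization to polytopes each of whose vertices is a possible equilibrium or admits an input direction pointing strictly inward.

Relaxed in-block controllability (RIBC), introduced by \citet{HC16}, takes the endpoints in a polytope $X$ and lets the trajectory use a larger polytope $X'$. Their main theorems show that RIBC requires a controllable pair $(A,B)$, a possible equilibrium inside $X'$, and two convex sets $X_1,X_2$ between $X$ and $X'$ that satisfy pointwise forward and backward invariance conditions. The converse is proved there for simplicial polytopes $X_1,X_2$, and is outlined for strictly invariant polytopes and Lyapunov ellipsoids. The sets produced by the necessity proof, however, are general convex bodies. To our knowledge, it has remained open whether the necessary conditions are sufficient.

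In this paper we answer that question and give an exact characterization of RIBC.
\begin{itemize}
\item[(i)] For arbitrary convex bodies $X\subseteq X'$, the conditions are necessary and sufficient once the invariance conditions are solved by bounded inputs (Corollary~\ref{cor:main}). This follows from a characterization for each prescribed convex body of inputs, which includes a logarithmic bound on the transfer time (Theorem~\ref{thm:main}). In particular, the simplicial assumption can be dropped for both IBC and RIBC.
\item[(ii)] The original conditions are not sufficient in general, even for polytopes $X,X'$ in $\RR^3$. We determine exactly the controllable systems for which they are sufficient on all pairs of polytopes (Theorem~\ref{thm:class}).
\item[(iii)] Only the uniformity of the input bound can fail. For convex bodies, we characterize mutual accessibility without a common bound, and show that it can always be achieved with inputs of size $O(1/\delta)$ at distance $\delta$ from $\partial X$. A tangency condition decides whether this order is attained or improves to $o(1/\delta)$ (Theorem~\ref{thm:growth}). The original conditions imply the latter.
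\end{itemize}

Several of our tools come from earlier work. We rely on the viability theorem \citep{Haddad,Aubin}. Lemma~\ref{lem:steer} is a continuous-time version of a known discrete-time fact: for controllable systems, the null-controllable sets converge to the maximal controlled invariant set; see \citet{GC87}, \citet{RT16} and \citet{SC16}. Treating the directly actuated states as inputs goes back to \citet{Goh}. \citet{LTZ} use this reduction and the Brunovsk\'y form to study minimal time under state constraints with unconstrained inputs. Euler steps are a standard test for invariance \citep{Blanchini}. Finally, \citet{AAC} show that the inputs solving a pointwise barrier condition on a given set can be unbounded. A counterexample for RIBC must do more, since it has to exclude every other choice of auxiliary sets.

Section~\ref{sec:back} collects the convex analysis that we need, and Section~\ref{sec:review} recalls the known results on RIBC. Section~\ref{sec:main} proves the characterization, Section~\ref{sec:growth} estimates the inputs, and Section~\ref{sec:class} classifies the systems. Section~\ref{sec:ex} gives examples. Two auxiliary lemmas are proved in the appendix.

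\emph{Notation.} We write $K^\circ$, $\partial K$ and $\conv K$ for the interior, boundary and convex hull of $K$, and $d_K(x)$ for the Euclidean distance from $x$ to $K$. The inner product is $x\cdot y$. The letters $c,C,C_1$ denote positive constants that depend only on the system and the constraint sets.

\section{Background}\label{sec:back}

A \emph{convex body} is a compact convex set with nonempty interior. Polytopes of states are always assumed to be convex bodies. If $K$ is a convex body and $0\in K^\circ$, its \emph{gauge} $\gamma_K(x):=\min\{\lambda\ge0: x\in\lambda K\}$ is Lipschitz, and $K^\circ=\{\gamma_K<1\}$.

Let $K$ be closed and convex, and let $x\in K$. Since $d_K$ is convex, the quotient $d_K(x+h\nu)/h$ is nondecreasing in $h>0$. The \emph{tangent cone} $T_K(x)$ consists of the vectors $\nu$ for which this quotient tends to $0$ as $h\downarrow0$. We use three elementary facts. If $x+b\in K^\circ$, then $b$ is interior to $T_K(x)$. If $K$ is a polytope and $\nu\in T_K(x)$, then $x+h\nu\in K$ for all small $h>0$. If $K$ is compact and $\Pi$ is linear, then $\Pi T_K(x)\subseteq T_{\Pi K}(\Pi x)$.

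The following is a special case of the viability theorem; see \citet{Haddad} and \citet[Chapters 3 and 4]{Aubin}.

\begin{theorem}\label{thm:viab}
Let $Z\subset\RR^d\times\RR^d$ be compact and convex, and let $F(\eta):=\{\nu:(\eta,\nu)\in Z\}$. For a closed set $K\subset\RR^d$, the following are equivalent:
\begin{itemize}
\item[(i)] from each point of $K$ starts a solution of $\dot\eta\in F(\eta)$ that stays in $K$ for all $t\ge0$;
\item[(ii)] $F(\eta)\cap T_K(\eta)\ne\emptyset$ for each $\eta\in K$, where $T_K$ is the Bouligand tangent cone.
\end{itemize}
The initial points of the solutions defined on $[0,\infty)$ form the largest closed set with these properties.
\end{theorem}

This largest set is the \emph{viability kernel} of $Z$. It is compact, and it is convex because convex combinations of solutions are solutions. We apply the theorem only to convex sets $K$.

\section{Relaxed In-Block Controllability}\label{sec:review}

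This section recalls the known conditions and shows by an example where the difficulty lies. We study the system
\begin{equation}\label{eq:sys}
\dot x=f(x)+Bu,\qquad f(x):=Ax+a,\qquad x\in\RR^n,\ u\in\RR^m,
\end{equation}
where $\rank B=m\ge1$ and inputs are measurable and locally bounded. Let $\cB$ be the image of $B$, and let $\cO:=\{x:f(x)\in\cB\}$ be the set of possible equilibria. The \emph{backward system} is $\dot x=-f(x)-Bu$.

Throughout, $X\subseteq X'$ are convex bodies and $R$ is the diameter of $X'$. For small $\delta>0$ we put $X_\delta:=\{x\in X:d_{\partial X}(x)\ge\delta\}$.

\begin{definition}[after \citealp{HC16}]
System \eqref{eq:sys} is \emph{RIBC w.r.t.\ $X$ through $X'$ with inputs in $U\subseteq\RR^m$} if every $x\in X^\circ$ can be steered to every $y\in X^\circ$ in finite time, with the input in $U$ and the trajectory in $X'^\circ$. It is \emph{RIBC} if this holds for some bounded $U$. When $X=X'$ we say \emph{IBC w.r.t.\ $X$}.
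\end{definition}

The \emph{invariance conditions} of a convex body $K$ are \emph{solvable in $U$} if for each $x\in K$ there is $u\in U$ with
\begin{equation}\label{eq:inv}
f(x)+Bu\in T_K(x).
\end{equation}
They are \emph{solvable} if this holds for $U=\RR^m$, and \emph{boundedly solvable} if it holds for a bounded $U$. The \emph{backward invariance conditions} are those of the backward system.

\begin{lemma}\label{lem:hull}
Let $K=\conv S$ be a convex body and let $U$ be convex. If \eqref{eq:inv} has a solution in $U$ at each point of $S$, then it has one at each point of $K$.
\end{lemma}
\begin{proof}
Let $x=\sum\alpha_ix_i$ be a convex combination of points of $S$, and let $\nu_i=f(x_i)+Bu_i\in T_K(x_i)$ with $u_i\in U$. For $u=\sum\alpha_iu_i$ we have $d_K(x+h(f(x)+Bu))\le\sum\alpha_id_K(x_i+h\nu_i)=o(h)$.
\end{proof}

We call the following the \emph{pointwise conditions}.
\begin{itemize}
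\item[(N1)] The pair $(A,B)$ is controllable.
\item[(N2)] $X'^\circ\cap\cO\ne\emptyset$.
\item[(N3)] Some convex body $X_1$ with $X\subseteq X_1\subseteq X'$ has solvable invariance conditions.
\item[(N4)] Some convex body $X_2$ with $X\subseteq X_2\subseteq X'$ has solvable backward invariance conditions.
\end{itemize}
Theorems 4.1, 4.5 and 4.8 of \citet{HC16} can be summarized as follows.

\begin{theorem}[Helwa and Caines]\label{thm:HC}
Let $X\subset X'$ be polytopes. If \eqref{eq:sys} is RIBC w.r.t.\ $X$ through $X'$, then (N1)--(N4) hold with $X_1^\circ\cap X_2^\circ\cap\cO\ne\emptyset$. The converse holds if $X_1$ and $X_2$ are simplicial polytopes.
\end{theorem}

By Lemma~\ref{lem:hull}, solvable invariance conditions of a polytope are boundedly solvable. This fails for convex bodies.

\begin{example}
Take $\dot x_1=x_2$, $\dot x_2=u$ and $K=\{|x_1|+x_2^4\le1\}$. The boundary points with $x_2=0$ are equilibria. At every other boundary point, $\cB$ meets the interior of the tangent cone. Hence the invariance conditions are solvable. At a boundary point with $x_1,x_2>0$, however, they require $u\le-1/(4x_2^2)$.\demo
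\end{example}

When $X$ and $X'$ are polytopes, one might hope to replace such an auxiliary set by a better one. Section~\ref{sec:class} determines the systems for which this is always possible.

\section{Necessary and Sufficient Conditions}\label{sec:main}

We begin with the two conditions that do not involve auxiliary sets. The next result extends necessity results of \citet{HC16} to constrained inputs.

\begin{theorem}\label{thm:nec}
Let $U$ be a convex body or $\RR^m$. If \eqref{eq:sys} is RIBC w.r.t.\ $X$ through $X'$ with inputs in $U$, then $(A,B)$ is controllable and
\begin{equation}\label{eq:equil}
f(\bar x)+B\bar u=0\quad\text{for some }(\bar x,\bar u)\in X'^\circ\times U^\circ .
\end{equation}
\end{theorem}
\begin{proof}
If the convex set $f(X'^\circ)+BU^\circ$ misses $0$, there is $\beta\ne0$ with $\beta\cdot(f(x)+Bu)\ge0$ on $X'\times U$. Then $\beta\cdot x$ never decreases along admissible trajectories. By mutual accessibility it is constant on $X^\circ$, which is impossible. This proves \eqref{eq:equil}.

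Translate $(\bar x,\bar u)$ to the origin, so that $a=0$. If $(A,B)$ is not controllable, there are $p\in\mathbb C^n\setminus\{0\}$ and $\lambda\in\mathbb C$ with $p^*A=\lambda p^*$ and $p^*B=0$. Every trajectory then satisfies $|p^*x(t)|=e^{t\operatorname{Re}\lambda}|p^*x(0)|$. By mutual accessibility, $|p^*x|$ is constant on $X^\circ$, which is again impossible.
\end{proof}

We call the translation used in this proof \emph{centering}. It gives $a=0$, $0\in X'^\circ$ and $0\in U^\circ$. If $(A,B)$ is controllable, we can steer each basis vector to $0$ in unit time. This gives a bounded matrix function $\Psi$ and a Lipschitz matrix function $\Phi$ on $[0,\infty)$ with
\begin{equation}\label{eq:Phi}
\dot\Phi=A\Phi+B\Psi,\qquad\Phi(0)=I,\qquad\Phi(t)=0,\ \Psi(t)=0\quad(t\ge1).
\end{equation}

For a convex body $U$, let $V^\pm(U)$ be the viability kernel of $\{(x,\pm(f(x)+Bu)):x\in X',\,u\in U\}$. Thus $V^+(U)$ consists of the states from which the system can stay in $X'$ forever with inputs in $U$, and $V^-(U)$ is the same set for the backward system.

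\begin{lemma}\label{lem:steer}
Let the system be controllable and centered, let $U$ be a convex body, and put $V=V^+(U)$. Then $0\in V^\circ$. Each $x\in V^\circ$ can be steered to $0$ through $X'^\circ$, with inputs in $U$, in time at most $1+C\log\frac1{1-\gamma_V(x)}$. The same holds for $V^-(U)$ and the backward system.
\end{lemma}

The proof is in the appendix. We also need the following estimate. If $0\in X'$, and $V$ is a convex body with $0\in V^\circ$, then for $\lambda>0$
\begin{equation}\label{eq:margin}
X\subseteq\lambda V,\quad x\in X_\delta\quad\Longrightarrow\quad\gamma_V(x)\le\lambda(1-\delta/R).
\end{equation}
Indeed, for $x\ne0$ the point $x+\delta x/\|x\|$ lies in $X$. Hence $\|x\|+\delta\le R$ and $\gamma_V(x)\le\lambda\|x\|/(\|x\|+\delta)$.

We can now state the main result of this section.

\begin{theorem}\label{thm:main}
Consider system \eqref{eq:sys}, convex bodies $X\subseteq X'$ in $\RR^n$, and a convex body $U\subset\RR^m$. The following are equivalent.
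\begin{itemize}
\item[(a)] The system is RIBC w.r.t.\ $X$ through $X'$ with inputs in $U$.
\item[(b)] The pair $(A,B)$ is controllable, \eqref{eq:equil} holds, and there are convex bodies $X_1,X_2$ between $X$ and $X'$ such that the invariance conditions of $X_1$ and the backward invariance conditions of $X_2$ are solvable in $U$.
\item[(c)] The system is IBC with inputs in $U$ w.r.t.\ some convex body $K$ with $X\subseteq K\subseteq X'$.
\end{itemize}
When they hold, the transfer in (a) between any two states of $X_\delta$ can be made in time at most $2+C\log(R/\delta)$.
\end{theorem}
\begin{proof}
Write $V^\pm=V^\pm(U)$.

(a)$\Rightarrow$(b). Theorem~\ref{thm:nec} gives the first two conditions. Going back and forth between $x\in X^\circ$ and another point of $X^\circ$ gives a periodic trajectory through $x$ that lies in $X'$ and has inputs in $U$. Hence $X^\circ\subseteq V^\pm$, and $X\subseteq V^\pm$ because the kernels are closed. By Theorem~\ref{thm:viab}, we can take $X_1=V^+$ and $X_2=V^-$.

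(b)$\Rightarrow$(c). Center the system. Theorem~\ref{thm:viab} gives $X_1\subseteq V^+$ and $X_2\subseteq V^-$. Thus $K:=V^+\cap V^-$ lies between $X$ and $X'$, and $0\in K^\circ$ by Lemma~\ref{lem:steer}. Given $x,y\in K^\circ$, choose $\lambda>1$ with $\lambda x,\lambda y\in K^\circ$. By Lemma~\ref{lem:steer}, there is a trajectory in $X'$, with inputs in $U$, from $\lambda x$ to $0$ and then to $\lambda y$. It extends to all $t\in\RR$ under the same constraints, since $\lambda x\in V^-$ and $\lambda y\in V^+$. Hence it lies in $K$. Dividing the trajectory and its input by $\lambda$ joins $x$ to $y$ in $\lambda^{-1}K\subset K^\circ$, with inputs in $U$.

(c)$\Rightarrow$(a). This follows from $X^\circ\subseteq K^\circ\subseteq X'^\circ$.

Finally, \eqref{eq:margin} gives $\gamma_{V^\pm}\le1-\delta/R$ on $X_\delta$. The time bound follows by applying Lemma~\ref{lem:steer} in both directions.
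\end{proof}

\begin{corollary}\label{cor:main}
For convex bodies $X\subseteq X'$, system \eqref{eq:sys} is RIBC w.r.t.\ $X$ through $X'$ if and only if (N1)--(N4) hold with ``solvable'' replaced by ``boundedly solvable''. In particular, (N1)--(N4) are sufficient whenever $X_1$ and $X_2$ are polytopes.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with a large ball $U$. For polytopes, apply Lemma~\ref{lem:hull} to the vertices.
\end{proof}

\begin{remark}
The condition $X_1^\circ\cap X_2^\circ\cap\cO\ne\emptyset$ of Theorem~\ref{thm:HC} is not needed. For $X=X'$, the corollary shows that the vertex test of \citet{HC14} for IBC is valid on every polytope.
\end{remark}

\section{Growth of the Inputs near the Boundary}\label{sec:growth}

We next measure how far a system can be from RIBC. Let $\mu(\delta)\in[0,\infty]$ be the infimum of the numbers $M$ such that every state of $X_\delta$ can be steered to every other through $X'^\circ$ with $\|u\|\le M$. The system is RIBC if and only if $\mu$ is bounded.

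Let $\Pi$ be the orthogonal projection onto $\cB^\perp$. Let $Y^\pm\subset\cB^\perp$ be the viability kernel of
\[
Z^\pm:=\{(\Pi x,\pm\Pi f(x)):x\in X'\}.
\]
A trajectory of \eqref{eq:sys} in $X'$ projects to a solution of the inclusion defined by $Z^+$, whatever the size of its input. Under (N2) both kernels are nonempty, and we define
\begin{equation}\label{eq:rho}
\rho(h):=\max_{\pm}\ \max_{x\in X}\ d_{Y^\pm}\bigl(\Pi(x\pm hf(x))\bigr).
\end{equation}
This is the distance by which a projected Euler step from $X$ can miss the kernel. If $X$ is a polytope, the maximum is attained at a vertex. The next lemma converts this quantity into an input bound.

\begin{lemma}\label{lem:filter}
Assume (N1) and (N2). There is $C$ such that $\mu(\delta)\le C/h$ whenever $h\in(0,1]$ and $C\rho(h)\le\delta$. In particular, the system is RIBC if $\rho(h)=0$ for some $h\in(0,1]$.
\end{lemma}
\begin{proof}
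Center the system. This leaves $\rho$ unchanged and changes $\mu$ by at most $\|\bar u\|$. Fix $x\in X$, and let $\eta_0$ be the point of $Y^+$ nearest to $\Pi(x+hAx)$. Take a solution $\eta$ on $[0,\infty)$ of the inclusion defined by $Z^+$, with $\eta(0)=\eta_0$. By Filippov's selection lemma, there is a measurable $\xi:[0,\infty)\to X'$ with $\Pi\xi=\eta$ and $\Pi A\xi=\dot\eta$ almost everywhere.

First, we smooth $\xi$ by the filter
\[
h\dot q=\xi-q,\qquad q(0)=x.
\]
Each $q(t)$ is an average of $x$ and values of $\xi$. Hence $q(t)\in X'$ and $\|\dot q\|\le R/h$. The function $g:=(\eta-\Pi q)/h-\Pi Aq$ is Lipschitz and equals $\Pi(\dot q-Aq)$ almost everywhere. Moreover,
\[
h\dot g=\Pi A\xi-\Pi\dot q-\Pi A(\xi-q)=-g,\qquad hg(0)=\eta_0-\Pi(x+hAx).
\]
Thus $g(t)=e^{-t/h}g(0)$ and $\int_0^\infty\|g\|\,dt\le\rho(h)$. Define $u_0$ by $Bu_0=(I-\Pi)(\dot q-Aq)$. Then $\dot q=Aq+Bu_0+g$ and $\|u_0\|=O(1/h)$.

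Second, we cancel the error $g$. With $\Phi,\Psi$ from \eqref{eq:Phi}, put
\[
\tilde q(t):=q(t)-\int_0^t\Phi(t-s)g(s)\,ds,\qquad
\tilde u(t):=u_0(t)-\int_0^t\Psi(t-s)g(s)\,ds .
\]
Then $\dot{\tilde q}=A\tilde q+B\tilde u$ and $\tilde q(0)=x$. Both integrals are $O(\rho(h))$ uniformly in $t$, and $\rho$ is bounded on $(0,1]$. Since $X'$ is convex and contains a ball about $0$, there is $C_1$, independent of $x$ and $h$, such that
\[
\tilde q(t)\in(1+C_1\rho(h))X',\qquad\|\tilde u(t)\|\le C_1/h\qquad(t\ge0).
\]

Let $U_h$ be the ball of radius $C_1/h$ about $0$. Dividing $\tilde q$ and $\tilde u$ by $1+C_1\rho(h)$ shows that $X\subseteq(1+C_1\rho(h))V^+(U_h)$. After increasing $C_1$, the same holds for $V^-(U_h)$. If $C_1\rho(h)\le\delta/R$, then by \eqref{eq:margin} the gauges of both kernels are at most $1-\delta^2/R^2<1$ on $X_\delta$. Lemma~\ref{lem:steer} now joins any two states of $X_\delta$ by way of $0$, with inputs in $U_h$.
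\end{proof}

\begin{theorem}\label{thm:growth}
Consider system \eqref{eq:sys} and convex bodies $X\subseteq X'$. The following are equivalent.
\begin{itemize}
\item[(a)] The states of $X^\circ$ are mutually accessible through $X'^\circ$, with no common bound imposed on the inputs.
\item[(b)] (N1) and (N2) hold, and $\Pi X\subseteq Y^+\cap Y^-$.
\item[(c)] $\mu(\delta)=O(1/\delta)$ as $\delta\downarrow0$.
\end{itemize}
Suppose that they hold. If
\begin{equation}\label{eq:tan}
\Pi f(x)\in T_{Y^+}(\Pi x)\quad\text{and}\quad-\Pi f(x)\in T_{Y^-}(\Pi x)\qquad\text{for all }x\in X,
\end{equation}
then $\mu(\delta)=o(1/\delta)$. Otherwise $\mu(\delta)\ge c/\delta$ for all small $\delta$.
\end{theorem}
\begin{proof}
Assume (a). Theorem~\ref{thm:nec} gives (N1) and (N2). Each point of $X^\circ$ lies on a periodic trajectory in $X'$, so its projection lies in $Y^+\cap Y^-$. The kernels are closed, and (b) follows. Under (b) we have $\rho(h)=O(h)$, and Lemma~\ref{lem:filter} with $h$ a small multiple of $\delta$ gives (c). Clearly (c) implies (a).

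Suppose that \eqref{eq:tan} holds. As $h\downarrow0$, the continuous functions $x\mapsto d_{Y^\pm}(\Pi(x\pm hf(x)))/h$ decrease to $0$ on $X$. By Dini's theorem, $\rho(h)=o(h)$. For any $L>0$, Lemma~\ref{lem:filter} therefore applies with $h=L\delta$ once $\delta$ is small. Hence $\limsup\delta\mu(\delta)\le C/L$ for every $L$.

It remains to show that $\liminf\delta\mu(\delta)=0$ implies \eqref{eq:tan}. Take $\delta_j\downarrow0$ such that $M_j:=\mu(\delta_j)+1$ satisfies $\delta_jM_j\to0$. Fix $x\in X$. Moving from $x$ toward a fixed point of $X^\circ$ gives $x_j\in X_{\delta_j}$ with $\|x_j-x\|=O(\delta_j)$. There is a periodic trajectory $\phi_j$ in $X'$ with $\phi_j(0)=x_j$ and $\|u\|\le M_j$. It satisfies $\|\dot\phi_j\|=O(M_j)$ and $\Pi\dot\phi_j=\Pi f(\phi_j)$, so
\[
\Pi(x_j\pm hf(x_j))=\Pi\phi_j(\pm h)+O(M_jh^2),\qquad\Pi\phi_j(\pm h)\in Y^\pm .
\]
For $h_j=(\delta_j/M_j)^{1/2}$ we obtain $d_{Y^\pm}(\Pi(x\pm h_jf(x)))=O(\delta_j)=o(h_j)$. This proves \eqref{eq:tan}.
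\end{proof}

\begin{corollary}\label{cor:small}
If (N1)--(N4) hold, then $\Pi X_1\subseteq Y^+$, $\Pi X_2\subseteq Y^-$, and \eqref{eq:tan} holds. Hence the states of $X^\circ$ are mutually accessible through $X'^\circ$, and $\mu(\delta)=o(1/\delta)$.
\end{corollary}
\begin{proof}
Projecting \eqref{eq:inv} gives
\begin{equation}\label{eq:proj}
\Pi f(x)\in T_{\Pi X_1}(\Pi x)\qquad(x\in X_1).
\end{equation}
Theorem~\ref{thm:viab} gives $\Pi X_1\subseteq Y^+$, and then $T_{\Pi X_1}(\Pi x)\subseteq T_{Y^+}(\Pi x)$. The backward case is identical, and Theorem~\ref{thm:growth} applies.
\end{proof}

\section{Sufficiency of the Pointwise Conditions}\label{sec:class}

We now decide when (N1)--(N4) give bounded inputs. We treat two geometric cases in which they do, and then construct counterexamples for the remaining systems.

\subsection{$m\ge n-1$}

\begin{theorem}\label{thm:caseA}
Assume (N1)--(N4). If $X$, $\Pi X_1$ and $\Pi X_2$ are polytopes, then \eqref{eq:sys} is RIBC w.r.t.\ $X$ through $X'$. In particular, this holds if $X$ is a polytope and $m\ge n-1$.
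\end{theorem}
\begin{proof}
By \eqref{eq:proj}, each vertex $v$ of $X$ satisfies $\Pi(v+hf(v))\in\Pi X_1\subseteq Y^+$ for all small $h$. The same argument applies backward. Hence $\rho(h)=0$ for small $h$, and Lemma~\ref{lem:filter} gives RIBC. If $m\ge n-1$, the projections of $X_1$ and $X_2$ are segments or points.
\end{proof}

For $m=n-1$ the auxiliary sets can be eliminated. As is usual for such systems \citep{LB09}, we use a vector $\beta\ne0$ normal to $\cB$.

\begin{corollary}\label{cor:hyp}
Let $m=n-1$ and let $X$ be a polytope. Then \eqref{eq:sys} is RIBC w.r.t.\ $X$ through $X'$ if and only if (N1) and (N2) hold and every vertex $v\notin\cO$ of $X$ satisfies
\[
\min_{x\in X'\cap\cO}\beta\cdot x<\beta\cdot v<\max_{x\in X'\cap\cO}\beta\cdot x .
\]
\end{corollary}
\begin{proof}
Both kernels $Y^\pm$ contain $\Pi(X'\cap\cO)$, and $\Pi f=0$ on $\cO$. The stated conditions therefore give $\rho(h)=0$ for small $h$, and hence RIBC.

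Conversely, RIBC gives (N1), (N2) and the set $K$ of Theorem~\ref{thm:main}(c). Applying that theorem with $X=X'=K$ shows that both kinds of invariance conditions of $K$ are solvable. So at every point where $\beta\cdot x$ is maximal or minimal over $K$ we have $\beta\cdot f(x)=0$, that is, $x\in\cO$. A vertex $v\notin\cO$ is not such a point, and the inequalities follow.
\end{proof}

\subsection{$X\subset X'^\circ$ and $\rank[B\ \ AB]=n$}

\begin{theorem}\label{thm:caseB}
Assume (N1)--(N4). If $X\subset X'^\circ$ and $\rank[B\ \ AB]=n$, then \eqref{eq:sys} is RIBC w.r.t.\ $X$ through $X'$.
\end{theorem}
\begin{proof}
If $m=n$, then $\rho=0$, so assume $m<n$. Center the system. By Lemma~\ref{lem:steer}, $Y^+$ is a neighborhood of $0$ in $\cB^\perp$. Let $\gamma$ be its gauge, and fix $x\in X$. By Corollary~\ref{cor:small}, $\gamma(\Pi(x+hAx))\le1+o(h)$.

The rank condition means that $\Pi A\cB=\cB^\perp$. Hence there are $\kappa>0$ and $b\in\cB$ with $\Pi Ab=-\kappa\Pi x$ and $x+b\in X'^\circ$. Then
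\[
\Pi e^{hA}(x+b)=(1-\kappa h)\Pi(x+hAx)+O(h^2),
\]
and the gauge of this point is at most $1-\kappa h+o(h)$. Fix $h>0$ so small that this gauge is less than $1$ and $e^{tA}(x+b)\in X'^\circ$ for $t\in[0,h]$. Both properties persist when $x$ is replaced by a nearby point $x'$. Therefore $\Pi x'=\Pi(x'+b)\in Y^+$ for all such $x'$.

Thus the compact set $\Pi X$ lies in the interior of $Y^+$ relative to $\cB^\perp$. The same holds for $Y^-$. So $\rho$ vanishes near $0$, and Lemma~\ref{lem:filter} applies.
\end{proof}

\subsection{The remaining systems}

The counterexamples rest on the following observation. A curve can be attached to an invariant set so that the input at its endpoint is finite, although the inputs along the curve may be unbounded.

\begin{lemma}\label{lem:attach}
Let $V$ be a convex body with solvable invariance conditions. Let $p:[0,s_0]\to\RR^n$ be continuous, and differentiable at $0$. Suppose that $p(s)\in V^\circ+\cB$ for $s>0$, and that $f(p(0))\in\lambda p'(0)+\cB$ for some $\lambda\ge0$. Then the invariance conditions of $K=\conv(V\cup p([0,s_0]))$ are solvable.
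\end{lemma}
\begin{proof}
The set $K$ is a convex body, and by Lemma~\ref{lem:hull} it suffices to check the generating points. At $x\in V$ we use $T_V(x)\subseteq T_K(x)$. At $p(0)$ we use $p'(0)\in T_K(p(0))$. For $s>0$, some $b\in\cB$ is interior to $T_K(p(s))$, so $f(p(s))+\kappa b\in T_K(p(s))$ for large $\kappa$.
\end{proof}

We may make invertible affine changes of state and input, and apply affine feedback. These operations preserve (N1)--(N4). Since $X'$ is bounded, they also preserve a lower bound of the form $\mu(\delta)\ge c\delta^{-1/2}$ for small $\delta$.

\begin{lemma}\label{lem:normal}
If $(A,B)$ is controllable and $m\le n-2$, these operations bring \eqref{eq:sys} to the form
\begin{gather}
\dot y=z+r,\qquad\dot z=w,\qquad\dot w=u_1,\qquad\dot r=u_2,\label{eq:core}\\
\dot\zeta=S\zeta+L\xi+B'u',\qquad\xi:=(y,z,w,r),\label{eq:rest}
\end{gather}
where $y,z,w,r$ are scalars, $S$ is Hurwitz, and $\zeta$ or $u'$ may be absent. If $\rank[B\ \ AB]<n$, the variables $r$ and $u_2$ are absent and are read as $0$.
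\end{lemma}

The proof is in the appendix.

\begin{theorem}\label{thm:counter}
Let $(A,B)$ be controllable and $m\le n-2$. There are polytopes $X\subset X'$ with $X^\circ\cap\cO\ne\emptyset$ such that (N1)--(N4) hold and $\mu(\delta)\ge c\delta^{-1/2}$ for all small $\delta$. If $\rank[B\ \ AB]<n$, they can be chosen with $X\subset X'^\circ$.
\end{theorem}
\begin{proof}
We use the form of Lemma~\ref{lem:normal}. In the space of $\xi$, define
\[
P:=\{w+y\le0,\ z\ge-1,\ r\ge0,\ \|\xi\|_\infty\le10\},\qquad v_0:=(1,0,-2,0).
\]
Let $\bar\xi=(-1,-\frac12,0,\frac12)$ if $r$ is present, and $\bar\xi=(-1,0,0)$ otherwise. This point lies in $P^\circ$ and is an equilibrium with zero input. If $r$ is absent, we also have $v_0\in P^\circ$.

\emph{Step 1: forward conditions for \eqref{eq:core}.} Let $V$ be the forward viability kernel of the controllable system \eqref{eq:core} in $P$, with inputs in the ball of radius $2$. Its invariance conditions are solvable, and $\bar\xi\in V^\circ$ by Lemma~\ref{lem:steer}. It contains the periodic trajectory $\sigma(t)=(\cos t,-\sin t,-\cos t,0)$. Let $b=(0,0,1,0)$, which is an input direction, and put
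\[
p(s):=(1-s^2)(\sigma(s)-b)+s^2\bar\xi\in P\qquad(0\le s\le1).
\]
For $s>0$ we have $p(s)+(1-s^2)b\in V^\circ$. Also $p(0)=v_0$, and the drift at $v_0$ is $(0,-2,0,0)=2p'(0)$. Lemma~\ref{lem:attach} gives a convex body $K\subseteq P$ with solvable invariance conditions, such that $v_0\in K$ and $\bar\xi\in K^\circ$.

\emph{Step 2: a trajectory of \eqref{eq:core} ending at $v_0$.} For $t\in[-2\pi,0]$, let
\[
y=-7+8\cos^4(t/4),\qquad z=\dot y,\qquad w=\ddot y=6\cos^2(t/4)-8\cos^4(t/4),\qquad r=0.
\]
Here $0\le z\le8$, $|w|\le2$ and $w+y=6\cos^2(t/4)-7<0$. So this trajectory lies in $P$. It leads from the equilibrium $(-7,0,0,0)$ to $v_0$ with a bounded input.

\emph{Step 3: the polytopes.} Let $H\succ0$ solve $S^TH+HS=-I$. Choose a sublevel ellipsoid $E$ of $\zeta^TH\zeta$ so large that $\zeta^TH(S\zeta+L\xi)<0$ whenever $\zeta\notin E^\circ$ and $\xi\in P$. Then $E$ is invariant for \eqref{eq:rest} as long as $u'=0$ and $\xi\in P$. Also $-S^{-1}L\xi\in E^\circ$ for each $\xi\in P$. Take a cube $Q$ with $E\subset Q^\circ$, and set
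\[
X':=P\times Q,\qquad X_1:=K\times E,\qquad\bar x:=(\bar\xi,-S^{-1}L\bar\xi).
\]
The invariance conditions of $X_1$ are solvable, and $\bar x\in X_1^\circ$ is an equilibrium with zero input.

Lift the trajectory of Step 2 by starting $\zeta$ at its equilibrium value and using $u'=0$. The lift stays in $P\times E$ and ends at a point $v\in\{v_0\}\times E\subset X_1$. For a large ball $U$, the kernel $X_2:=V^-(U)$ therefore contains $v$. Its backward invariance conditions are solvable, and $\bar x\in X_2^\circ$ by Lemma~\ref{lem:steer}. Choose a simplex $\Delta\subset X_1^\circ\cap X_2^\circ$ with $\bar x\in\Delta^\circ$, and let $X:=\conv(\Delta\cup\{v\})$. Then (N1)--(N4) hold. If $r$ is absent, then $v\in X'^\circ$ and so $X\subset X'^\circ$.

\emph{Step 4: the lower bound.} There is $c_0>0$ such that $x_\varepsilon:=(1-\varepsilon)v+\varepsilon\bar x$ and $\bar x$ lie in $X_{c_0\varepsilon}$ for all $\varepsilon\in(0,1)$. Suppose that $x_\varepsilon$ is steered to $\bar x$ in $X'$ with $\|u\|\le M$, and let the trajectory rest at $\bar x$ afterwards. The function $g:=-(w+y)\ge0$ satisfies $g(0)=1$ and $|\dot g|\le M':=M+20$. On $[0,\pi/2]$,
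\[
\frac{d}{dt}(z\sin t-y\cos t)=-g\sin t-r\cos t\le-g\sin t .
\]
Since $y(0)=1-2\varepsilon$ and $z(\pi/2)\ge-1$, integration gives
\[
2\varepsilon\ge\int_0^{\pi/2}g\sin t\,dt\ge\int_0^{1/M'}(1-M't)\frac t2\,dt=\frac1{12M'^2}.
\]
Hence $\mu(c_0\varepsilon)\ge(24\varepsilon)^{-1/2}-20$.
\end{proof}

These counterexamples also satisfy $X_1^\circ\cap X_2^\circ\cap\cO\ne\emptyset$, so they meet every necessary condition of Theorem~\ref{thm:HC}. Combining the three cases gives the main result of this section.

\begin{theorem}\label{thm:class}
Consider system \eqref{eq:sys} with $(A,B)$ controllable.
\begin{itemize}
\item[(i)] RIBC is equivalent to (N1)--(N4) for all polytopes $X\subseteq X'$ if and only if $m\ge n-1$.
\item[(ii)] RIBC is equivalent to (N1)--(N4) for all polytopes $X,X'$ with $X\subset X'^\circ$ if and only if $\rank[B\ \ AB]=n$.
\end{itemize}
\end{theorem}
\begin{proof}
RIBC always implies (N1)--(N4), by Corollary~\ref{cor:main}. Theorems~\ref{thm:caseA} and~\ref{thm:caseB} give the converse under the respective assumptions. Theorem~\ref{thm:counter} refutes it otherwise. For (ii), note that a controllable pair with $\rank[B\ \ AB]<n$ has $m\le n-2$.
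\end{proof}

\section{Examples}\label{sec:ex}

The first example applies the explicit test. The other two show that our time and input estimates are sharp.

\begin{example}
Let $\dot x_1=x_2+u$, $\dot x_2=u$, $X=[-1,1]^2$ and $X'=\lambda X$ with $\lambda\ge1$. \citet[Examples 3.1 and 4.1]{HC16} show that RIBC requires $\lambda>1.8$ and holds for $\lambda=2.5$. Here $\beta=(-1,1)$ and $\cO=\{x_2=0\}$. The function $\beta\cdot x$ ranges over $[-\lambda,\lambda]$ on $X'\cap\cO$. It takes the values $0,\pm2$ at the vertices of $X$, none of which lies in $\cO$. By Corollary~\ref{cor:hyp}, RIBC holds exactly when $\lambda>2$.\demo
\end{example}

\begin{example}
Let $\dot x_1=x_2$, $\dot x_2=u$. On $X=X'=\{|x_1|+|x_2|\le1\}$, both kinds of invariance conditions are solved at the vertices by inputs in $\{0,\pm1\}$. So the system is IBC. Since $\dot x_1\le1-x_1$ on $X$, reaching $(1-\varepsilon,0)$ from $0$ takes time at least $\log(1/\varepsilon)$ for any input. Thus the logarithm in Theorem~\ref{thm:main} cannot be improved in general.

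On $X=X'=[-1,1]^2$ we have $Y^\pm=\Pi(X\cap\cO)=\Pi X$, and \eqref{eq:tan} fails at $(1,1)$. By Theorem~\ref{thm:growth}, the interior states are mutually accessible and $\mu(\delta)$ has exact order $1/\delta$.\demo
\end{example}

\begin{example}
For each $k\ge3$ we construct polytopes in $\RR^{2k}$ that satisfy (N1)--(N4) and have $\mu(\delta)\ge c\,\delta^{-1+1/k}$ for small $\delta$. Thus the bound $o(1/\delta)$ of Corollary~\ref{cor:small} cannot be replaced by $O(\delta^{-\theta})$ with a fixed $\theta<1$, even for polytopes.

Let $\dot y=w$, $\dot w=u$, where $y,w\in\RR^k$, and let $e_i$ be the standard basis vectors of $\RR^k$. Define
\[
X':=\{y_1\le0,\ \ w_i\ge y_{i+1}\ (i<k),\ \ w_k\ge-1,\ \ \|(y,w)\|_\infty\le10\}.
\]
The equilibrium $\bar x=(-\sum_ie_i,0)$ lies in $X'^\circ$. Put $v=(0,e_2)$ and $V^\pm=V^\pm([-2,2]^k)$. The input $u=e_2$ steers the equilibrium $(-e_2/2,0)$ to $v$ within $X'$ in unit time. Hence $v\in X_2:=V^-$.

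For $0\le s\le1/k!$, let $\ell(s):=\max_{t\ge0}(st-t^k/k!)$. This is a constant multiple of $s^{k/(k-1)}$, and $\ell(s)\le s$. On $[0,1]$, consider the trajectory
\[
y_1(t)=-\ell(s)+st-t^k/k!,\qquad y_i=y_1^{(i-1)},\qquad w_i=y_1^{(i)}.
\]
It lies in $X'$, and $-1\le w_i(1)<0$ for all $i$. Continue it on $[1,2]$ by $w(t)=(2-t)w(1)$. Then $w$ increases and $y$ decreases, so the trajectory stays in $X'$ and ends at an equilibrium. All its input components lie in $[-1,1]$. Thus $V^+$ contains a point with $y=-\ell(s)e_1+se_2$. It follows that the curve
\[
p(s):=(1-s^2)\bigl(-\ell(s)e_1+se_2,\ se_1+e_2\bigr)+s^2\bar x\in X'
\]
lies in $(V^+)^\circ+\cB$ for $s>0$. Also $p(0)=v$ and $p'(0)=(e_2,e_1)=f(v)+Be_1$. Lemma~\ref{lem:attach} gives a convex body $X_1\subseteq X'$ with solvable invariance conditions that contains $V^+$ and $v$. Let $X$ be the convex hull of $v$ and a small simplex about $\bar x$. Then (N1)--(N4) hold.

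Now steer $(1-\varepsilon)v+\varepsilon\bar x$ to $\bar x$ in $X'$ with $\|u\|\le M$, and rest there. Put $M':=M+32$. The function $g:=w_2-y_3\ge0$ satisfies $g(0)=1$ and $|\dot g|\le M'$. We have $\dot y_i\ge y_{i+1}$ for $i<k$, with $\dot y_2=y_3+g$, and also $\dot y_k\ge-1$ and $y_i(0)=-\varepsilon$. Repeated integration gives, for $2/M'\le t\le1$,
\[
0\ge y_1(t)\ge-3\varepsilon+\int_0^t(t-\tau)g(\tau)\,d\tau-\frac{t^k}{k!}\ge-3\varepsilon+\frac t{4M'}-t^k .
\]
The value $t=(8M')^{-1/(k-1)}$ lies in this range because $k\ge3$ and $M'\ge32$. It gives $3\varepsilon\ge(8M')^{-k/(k-1)}$. Both endpoints lie in $X_{c_0\varepsilon}$ for a fixed $c_0>0$, so the claimed bound follows.\demo
\end{example}

\section{Conclusion}

We have characterized RIBC of affine systems on arbitrary convex bodies, with or without a prescribed convex body of inputs. The necessary conditions of Helwa and Caines always give mutual accessibility, with inputs of size $o(1/\delta)$. For a controllable system, they give a uniform bound on all nested polytopes exactly when $m\ge n-1$, and on all nested polytopes with disjoint boundaries exactly when $\rank[B\ \ AB]=n$. In general, the condition that is both necessary and sufficient is obtained by requiring bounded solvability of the invariance conditions.

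\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:steer}]
Choose $c\in(0,1)$ so that $c\Phi(t)X'\subseteq\frac12X'$ and $c\Psi(t)X'\subseteq\frac12U$ for all $t\ge0$. Then $cX'\subseteq V$, so $0\in V^\circ$.

Let $\theta:=\gamma_V(x)\in(0,1)$. There is a trajectory $z(t)$ in $V$, with inputs in $U$, such that $z(0)=x/\theta$. Put $\lambda:=\min\{1-\theta,\theta/c\}$ and $\alpha:=\theta-\lambda c\ge0$. Then
\[
x(t):=\alpha z(t)+\lambda c\,\Phi(t)z(0)\qquad(0\le t\le1)
\]
is a trajectory starting at $x$. It lies in $(\alpha+\lambda/2)X'$, and its input lies in $(\alpha+\lambda/2)U$. Since $\alpha+\lambda/2\le(1+\theta)/2<1$, it stays in $X'^\circ$ with inputs in $U$.

Its endpoint $\alpha z(1)$ has gauge at most $\alpha$. Either $\alpha=0$ and the origin has been reached, or $\lambda=1-\theta$ and $1-\alpha=(1+c)(1-\theta)$. Repeat this step. Each step that does not reach $0$ multiplies $1-\gamma_V$ by at least $1+c$, and $1-\gamma_V$ cannot exceed $1$. So the origin is reached after at most $1+\log\frac1{1-\theta}/\log(1+c)$ steps. The backward system is also controllable, and the same proof applies to it.
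\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:normal}]
Since $\rank[A\ \ B]=n$, a translation removes $a$. By \citet{Brunovsky}, the system is feedback equivalent to $m$ chains of integrators of lengths $k_1\ge\dots\ge k_m\ge1$. We have $n-m=\sum_i(k_i-1)$, and $\rank[B\ \ AB]<n$ if and only if $k_1\ge3$.

Suppose that $k:=k_1\ge3$. Write the coordinates of the first chain as $x_1,Dx_1,\dots,D^{k-1}x_1$, where $D=d/dt$. Make the triangular change of coordinates
\[
\zeta_j=(D+1)^{j-1}x_1\quad(1\le j\le k-3),\qquad y=(D+1)^{k-3}x_1,\qquad z=Dy,\qquad w=D^2y.
\]
Then $\dot\zeta_j=-\zeta_j+\zeta_{j+1}$, where $\zeta_{k-2}$ stands for $y$. A feedback gives $\dot w=u_1$.

Otherwise $k_1=k_2=2$, because $n-m\ge2$. Write the first two chains as $(y,\dot y)$ and $(z,w)$, and put $r=\dot y-z$. A feedback gives \eqref{eq:core}.

In both cases, stabilize the remaining chains by feedback and include their coordinates in $\zeta$.
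\end{proof}

\begin{thebibliography}{99}

\bibitem[Alyaseen et~al.(2023)]{AAC}
M.~Alyaseen, N.~Atanasov and J.~Cort\'es. Continuity and boundedness of minimum-norm CBF-safe controllers. arXiv:2306.07398, 2023.

\bibitem[Aubin(1991)]{Aubin}
J.-P.~Aubin. \emph{Viability Theory}. Birkh\"auser, 1991.

\bibitem[Blanchini(1999)]{Blanchini}
F.~Blanchini. Set invariance in control. \emph{Automatica} 35, 1747--1767, 1999.

\bibitem[Brunovsk\'y(1970)]{Brunovsky}
P.~Brunovsk\'y. A classification of linear controllable systems. \emph{Kybernetika} 6, 173--188, 1970.

\bibitem[Caines and Wei(1998)]{CW98}
P.~E.~Caines and Y.-J.~Wei. Hierarchical hybrid control systems: a lattice theoretic formulation. \emph{IEEE Trans. Automat. Control} 43, 501--508, 1998.

\bibitem[Goh(1966)]{Goh}
B.~S.~Goh. Necessary conditions for singular extremals involving multiple control variables. \emph{SIAM J. Control} 4, 716--731, 1966.

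\bibitem[Gutman and Cwikel(1987)]{GC87}
P.-O.~Gutman and M.~Cwikel. An algorithm to find maximal state constraint sets for discrete-time linear dynamical systems with bounded controls and states. \emph{IEEE Trans. Automat. Control} 32, 251--254, 1987.

\bibitem[Haddad(1981)]{Haddad}
G.~Haddad. Monotone trajectories of differential inclusions and functional differential inclusions with memory. \emph{Israel J. Math.} 39, 83--100, 1981.

\bibitem[Helwa and Caines(2014)]{HC14}
M.~K.~Helwa and P.~E.~Caines. In-block controllability of affine systems on polytopes. \emph{Proc. 53rd IEEE Conference on Decision and Control}, 2014. Journal version: \emph{IEEE Trans. Automat. Control} 62, 2017.

\bibitem[Helwa and Caines(2016)]{HC16}
M.~K.~Helwa and P.~E.~Caines. On the control of affine systems with safety constraints: relaxed in-block controllability. arXiv:1610.09703, 2016.

\bibitem[Helwa and Schoellig(2016)]{HS16}
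M.~K.~Helwa and A.~P.~Schoellig. On the construction of safe controllable regions for affine systems with applications to robotics. arXiv:1610.01243, 2016. Journal version: \emph{Automatica} 98, 2018.

\bibitem[Lin and Broucke(2009)]{LB09}
Z.~Lin and M.~E.~Broucke. Triangulations, subdivisions, and covers for control of affine hypersurface systems on polytopes. arXiv:0912.3951, 2009.

\bibitem[Loh\'eac et~al.(2018)]{LTZ}
J.~Loh\'eac, E.~Tr\'elat and E.~Zuazua. Minimal controllability time for finite-dimensional control systems under state constraints. \emph{Automatica} 96, 380--392, 2018.

\bibitem[Rungger and Tabuada(2016)]{RT16}
M.~Rungger and P.~Tabuada. Computing robust controlled invariant sets of linear systems. arXiv:1601.00416, 2016.

\bibitem[Schulze Darup and Cannon(2016)]{SC16}
M.~Schulze Darup and M.~Cannon. On the computation of $\lambda$-contractive sets for linear constrained systems. arXiv:1606.02919, 2016.

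\end{thebibliography}

\end{document}
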